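\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{theorem}{section}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Short Proof of Disentanglement\\ for the Domain Invariant Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diagnostic model that is moved between hospitals should keep the evidence of disease apart from the effects of image acquisition. Wang \emph{et al.} support their Domain Invariant Model with a theorem to this effect: the sufficient statistics of its microscopic, macroscopic and domain-specific latent blocks are each identifiable up to an invertible affine map. We give a short, self-contained proof. After one deconvolution, two models that fit the same data live on one probability space, where they give two factorizations of the same likelihood ratio. Fixing the label matches the first factor, conditioning on the clinical attributes matches the second, and cancellation matches the third. The affine maps are then changes of basis. The proof uses no Jacobian or measure-theoretic substitute for one, and no earlier identifiability result.
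\end{abstract}

\section{Introduction}

In multi-center diagnosis, an image records both the lesion and the device that captured it. A predictor that confuses the two may fail at a new hospital. This raises a question about identifiability: \emph{if a latent model fits the data exactly, must it have kept these sources apart?}

Wang \emph{et al.}~\cite{wang2022} answer it for a model with microscopic features $s$, macroscopic features $a$ and domain-specific features $z$. Their main theorem (Theorem 3.1 of~\cite{wang2022}, made precise in their Appendix A) identifies the sufficient statistics of each block separately. Their proof deconvolves the image, then the attributes, then the pair. It expands log-densities with Jacobian volumes, base measures and normalizers, and removes the unwanted terms by subtraction. For the invertibility of the resulting matrices it refers to~\cite{sun2020}.

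The terms that cancel arise because densities are taken with respect to a volume measure. We take them with respect to \emph{the noiseless data law at one label and one domain}, which the two models share. Each density is then a product of three independent factors of mean one, and a conditional expectation pulls the product apart.

This note offers three things:
\begin{enumerate}
\item a complete proof of the theorem in three short steps, with no smoothness assumption;
\item as its middle step, the identifiability of each block's likelihood ratios without any rank condition;
\item examples that show how the hypotheses and the informal wording of the theorem must be read.
\end{enumerate}

\section{Related Work}

\noindent\textbf{Identifiability with Auxiliary Variables.}
The closest proofs fall into two classes. (i) \emph{Proofs by change of variables.} Building on nonlinear ICA~\cite{hyvarinen2016}, Khemakhem \emph{et al.}~\cite{khemakhem2020} remove the noise by Fourier transform, compare each condition with a baseline, and apply a rank assumption. We keep this outline. Sun \emph{et al.}~\cite{sun2020} add the idea that a second observed variable singles out the block that generates it, and~\cite{wang2022} follows them. (The authors of~\cite{wang2022} return to the problem in~\cite{wang2023}; our comparison is with the proof in~\cite{wang2022}.) (ii) \emph{Proofs by latent transitions.} Xi and Bloem-Reddy~\cite{xi2023} study the map $\tilde f^{-1}\circ f$ as a measure isomorphism, and show that smooth decoders are unnecessary. Yi \emph{et al.}~\cite{yi2026} organize many results around the preservation of log-likelihood ratios by this map, including cases of deficient rank. The use of likelihood ratios and the removal of smoothness are therefore known for the affine identification of a whole latent vector. Our contribution is the shorter route to the three-block theorem.

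\noindent\textbf{Minimal Exponential Families.}
Two minimal representations of an exponential family differ by an invertible affine map~\cite{barndorff1978,brown1986}. Our last step is this classical linear algebra, written out in full. Minimality has served the same purpose for latent models in, \emph{e.g.},~\cite{lachapelle2022}.

\section{Methodology}

\noindent\textbf{Problem Setup \& Notations.}
We observe an image $x$, clinical attributes $A$, a label $y$ and a domain $d$. The letter $u$ ranges over the blocks $s,a,z$. The letter $o$ stands for the parent of $u$, so $o=y$ for $u=s,a$ and $o=d$ for $u=z$. We fix a baseline $(y_1,d_1)$ and write $o_1$ accordingly. A tilde marks a second model with the same observational law.

Sec.~\ref{sec:model} recalls the model and the result, and Sec.~\ref{sec:idea} describes the idea. Appendix~\ref{app:proof} contains the formal statement and the entire proof.

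\subsection{Bayesian Network with Three Latent Blocks}
\label{sec:model}

Given $(y,d)$, the blocks are drawn independently from exponential families $p(s|y)$, $p(a|y)$ and $p(z|d)$. Invertible decoders produce
\begin{equation}
\bar x=f_x(s,a,z),\qquad \bar A=f_A(a), \label{eq:clean}
\end{equation}
and $(x,A)$ is obtained from $(\bar x,\bar A)$ by adding noise.

\begin{theorem}[Informal; Wang \emph{et al.}~\cite{wang2022}]
\label{thm:informal}
If the priors vary enough with the label and the domain, then the observational law determines the sufficient statistic of each of $s$, $a$ and $z$ up to an invertible affine map.
\end{theorem}

\begin{remark}
\label{rem:h}
The informal version in~\cite{wang2022} is phrased as $\tilde u=h_u(u)$. This follows from Eq.~\eqref{eq:goal} whenever the statistic $\tilde\bT^u$ is injective, as for Gaussian priors with statistics $(u_i,u_i^2)$: take $h_u(u)=(\tilde\bT^u)^{-1}(M_u\bT^u(u)+b_u)$. For general statistics that phrasing can fail (Sec.~\ref{sec:ablation}).
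\end{remark}

\subsection{One Likelihood Ratio, Three Factors}
\label{sec:idea}

Moving from the baseline to $(y,d)$ reweights the law of $(\bar x,\bar A)$ by
\[
\frac{p(s|y)}{p(s|y_1)}\cdot\frac{p(a|y)}{p(a|y_1)}\cdot\frac{p(z|d)}{p(z|d_1)}.
\]
The data determine this weight, and each factor can be read off from it without reference to a model. The $z$-factor is the weight at $y=y_1$. The $a$-factor is its conditional mean given $\bar A$. The $s$-factor is what remains. The logarithms of the $u$-factors span the sufficient statistics of $u$ modulo constants, which gives the theorem.

\section{Analysis}

\subsection{Comparison with Earlier Proofs}

\noindent\textbf{Change of Variables.}
Tab.~\ref{tab:compare} lists what replaces each part of the proof in~\cite{wang2022}. The outside facts we use are textbook measure theory, chiefly that a characteristic function determines its law and that a density is unique almost surely.

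\begin{table}[t]
\centering
\begin{tabular}{p{1.9cm}|p{2.9cm}|p{2.5cm}}
\hline
Task & Wang \emph{et al.}~\cite{wang2022} & This note\\
\hline
Remove noise & three deconvolutions & one deconvolution\\
Compare models & log-densities with four Jacobian volumes & uniqueness of a density\\
Split $s$ from $a$ & argument repeated for $A$ and for $(x,A)$ & one conditional expectation\\
Invert $M_u$ & referred to~\cite{sun2020} & dimension count\\
\hline
\end{tabular}
\caption{The two proofs, task by task.}
\label{tab:compare}
\end{table}

\noindent\textbf{Latent Transitions.}
The route of~\cite{yi2026} constructs a transition between the latent spaces, checks that it preserves null sets, and applies the Radon--Nikodym chain rule. The density of the transported reference measure takes the place of the Jacobian and is then cancelled. Our proof omits all of these operations. On that route the present theorem would also need a further argument to separate $s$ from $a$, since both respond to the same label. Here that argument is Eq.~\eqref{eq:cond}.

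\noindent\textbf{Binary Labels.}
With two labels, the rank assumption forces $s$ and $a$ to have one scalar statistic each. Steps 1 and 2 of our proof use neither that assumption nor the independence of the statistics. Hence the likelihood ratios carried by $s$ and by $a$ are separately identifiable in benign/malignant classification, in every latent dimension.

\subsection{Ablation Study}
\label{sec:ablation}

The following examples use the notation of Appendix~\ref{app:proof} and play no part in the proof. Each modifies a base model with scalar blocks, identity decoders, Gaussian noise, standard Gaussian base measures, $T^u(u)=u$ and $\Gamma^u_o=o\in\{0,1\}$. Parameters that are not mentioned are the same in $\theta$ and $\tilde\theta$.

\noindent\textbf{The Joint Law.}
Let $\tilde f_x(s,a,z)=(a,s,z)$. Given $(y,d)$, the law of $x$ and the law of $A$ are both unchanged, yet $\tilde s=a$. So the two marginal laws would not suffice.

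\noindent\textbf{Constants among the Statistics.}
Let $T^z\equiv1$, and let $\tilde T^z(z)=z$ with $\tilde\Gamma^z_d=0$. In both models $z$ is standard Gaussian in every domain. The one-element family $\{T^z\}$ is linearly independent in the plain sense, and $\theta$ meets the rank assumption, but $\tilde T^z$ is not an affine function of $T^z$. Thus, if the assumptions on statistics and ranks concern $\theta$ alone, linear independence has to be understood modulo constants, as is usual for exponential families. If they concern both models, either meaning works (Remark~\ref{rem:both}).

\noindent\textbf{Non-injective Statistics.}
In both models let $T^s=T^z$ be smooth, bounded, nonconstant and zero on $[-1,1]$. Let $\tilde f_x^{-1}$ fix $a$ and rotate $(s,z)$ by the angle $\psi(s^2+z^2)$, where $\psi$ is smooth, $0<\psi<1$ on $[0,1)$, and $\psi=0$ on $[1,\infty)$. This map preserves area and radius, and moves only points of the unit disc, where every prior of $(s,z)$ is radial. The observational law is therefore unchanged, and all assumptions hold. However, $\tilde s=s$ for $|z|>1$, while $\tilde s\ne s$ on a nonempty open set. So $\tilde s$ is not a function of $s$, and Remark~\ref{rem:h} needs its proviso.

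\section{Conclusion}

The disentanglement theorem of Wang \emph{et al.} follows from factoring one likelihood ratio. The Bayesian network and the invertible decoders identify the three factors. The exponential form and the rank assumption serve only to translate those factors into sufficient statistics.

\appendices

\section{Formal Statement and Proof of Theorem~\ref{thm:informal}}
\label{app:proof}

The model of~\cite{wang2022} has prior $p(s,a,z|y,d)=p(s|y)\,p(a|y)\,p(z|d)$. A block $u$ has $q_u$ real coordinates and density
\begin{equation}
p(u|o)=\prod_{i=1}^{q_u}\exp\Big(\sum_{j=1}^{k_u}\Gamma^u_{o,i,j}T^u_{i,j}(u_i)+B^u_i(u_i)-C^u_{o,i}\Big)
\label{eq:prior}
\end{equation}
on a product space that does not depend on $o$. We list the $n_u:=q_uk_u$ statistics in a vector $\bT^u$ and the natural parameters in a vector $\bG^u_o$. The observations are $x=\bar x+\epsilon_x$ and $A=\bar A+\epsilon_A$, with $\bar x,\bar A$ as in Eq.~\eqref{eq:clean}. The noises are independent of each other and of $(s,a,z,y,d)$. The parameter $\theta$ consists of the statistics, the natural parameters and the decoders.

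As in the proof in~\cite{wang2022}, every label occurs in every domain, and a competing $\tilde\theta$ has the same sizes $q_u,k_u$, the same noise laws, and invertible decoders. Its base measures may differ. All sets and maps are Borel. Recall that an injective Borel map between Borel subsets of Euclidean spaces has a Borel image and a Borel inverse~\cite[Cor.~15.2]{kechris1995}.

\begin{definition}
The blocks are \emph{disentangled} under $\theta$ if the following holds for every $\tilde\theta$ with the same law of $(x,A,y)$ in each domain. Put $(s,a,z)=f_x^{-1}(\bar x)$ and $(\tilde s,\tilde a,\tilde z)=\tilde f_x^{-1}(\bar x)$. For $u=s,a,z$ there are an invertible matrix $M_u$ and a vector $b_u$ such that, almost surely for every $(y,d)$,
\begin{equation}
\tilde\bT^u(\tilde u)=M_u\bT^u(u)+b_u. \label{eq:goal}
\end{equation}
\end{definition}

\begin{theorem}
\label{thm:formal}
The blocks are disentangled under any $\theta$ for which:
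\begin{enumerate}
\item the characteristic functions $\varphi_x,\varphi_A$ of the noises vanish only on null sets;
\item $f_x$ and $f_A$ are bijections onto their images;
\item for each $u$ and $i$, the statistics $T^u_{i,1},\dots,T^u_{i,k_u}$ are linearly independent, in the sense that no nontrivial linear combination is almost surely constant;
\item for each $u$, the differences $\bG^u_o-\bG^u_{o_1}$ span $\mathbb R^{n_u}$.
\end{enumerate}
\end{theorem}

Assumption 4 is the full-column-rank condition of~\cite{wang2022}. We need it only for $s$ and $a$ separately, which is weaker than requiring it for their concatenation. Assumptions 3 and 4 are not imposed on $\tilde\theta$.

\begin{proof}
\emph{Step 1: remove the noise.}
Let $P_{y,d}$ be the law of $(\bar x,\bar A)$ given $(y,d)$. The characteristic function of $(x,A)$ given $(y,d)$ is that of $P_{y,d}$ times $\varphi_x(\omega)\varphi_A(\omega')$. By assumption 1, the characteristic functions of $P_{y,d}$ and $\tilde P_{y,d}$ agree almost everywhere, hence everywhere by continuity. So $P_{y,d}=\tilde P_{y,d}$.

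From now on we work under $P:=P_{y_1,d_1}=\tilde P_{y_1,d_1}$, and equalities hold almost surely. Both $(s,a,z)=f_x^{-1}(\bar x)$ and $(\tilde s,\tilde a,\tilde z)=\tilde f_x^{-1}(\bar x)$ are random variables on this space. Each triple follows its own baseline prior, and $f_A(a)=\bar A=\tilde f_A(\tilde a)$.

\emph{Step 2: match the factors.}
Put $L^u_o:=p(u|o)/p(u|o_1)$ and $\tilde L^u_o:=\tilde p(\tilde u|o)/\tilde p(\tilde u|o_1)$. These variables are positive and have mean one. Reweighting the baseline prior by $L^s_yL^a_yL^z_d$ gives the prior at $(y,d)$, so this product is a density of $P_{y,d}$ with respect to $P$. The same holds with tildes. Densities are unique, so
\begin{equation}
L^s_y\,L^a_y\,L^z_d=\tilde L^s_y\,\tilde L^a_y\,\tilde L^z_d. \label{eq:product}
\end{equation}
Taking $y=y_1$ gives $L^z_d=\tilde L^z_d$, and hence $L^s_yL^a_y=\tilde L^s_y\tilde L^a_y$. Since $f_A$ and $\tilde f_A$ are invertible, conditioning on $\bar A$ is the same as conditioning on $a$, or on $\tilde a$. As $s$ is independent of $a$, and $\tilde s$ of $\tilde a$,
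\begin{equation}
L^a_y=\E[L^s_yL^a_y\mid\bar A]=\E[\tilde L^s_y\tilde L^a_y\mid\bar A]=\tilde L^a_y. \label{eq:cond}
\end{equation}
Cancelling this factor leaves $L^s_y=\tilde L^s_y$.

\emph{Step 3: change basis.}
In the vector space of random variables modulo constants, let $V_u$ be spanned by the $n_u$ entries of $\bT^u(u)$, and $\tilde V_u$ by the $n_u$ entries of $\tilde\bT^u(\tilde u)$. In this space Eq.~\eqref{eq:prior} gives $\log L^u_o=\langle\bG^u_o-\bG^u_{o_1},\bT^u(u)\rangle$, and likewise with tildes. By assumption 4 and Step 2,
\begin{equation}
V_u=\spn_o\{\log L^u_o\}=\spn_o\{\log\tilde L^u_o\}\subseteq\tilde V_u. \label{eq:span}
\end{equation}
The coordinates $u_i$ are independent, and a sum of independent variables is constant only if each term is, because each term is then independent of itself. So assumption 3 gives $\dim V_u=n_u\ge\dim\tilde V_u$. The entries of $\bT^u(u)$ and those of $\tilde\bT^u(\tilde u)$ are therefore two bases of one space. With $M_u$ the change-of-basis matrix, this is Eq.~\eqref{eq:goal} under $P$, and hence under every $P_{y,d}\ll P$.
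\end{proof}

\begin{remark}[Equality at every point]
Suppose that the statistics and $\tilde f_x^{-1}\circ f_x$ are continuous and that the prior has full support in the latent space. Then the two sides of Eq.~\eqref{eq:goal} are continuous functions of $(s,a,z)$ that agree on a dense set, so they agree at every $\bar x$ in the image of $f_x$. Without such regularity only almost sure equality can be asked, since changing a statistic at one point changes no law.
\end{remark}

\begin{remark}[Assumptions on both models]
\label{rem:both}
If $\tilde\theta$ also satisfies assumption 4, then assumption 3 can be dropped. Indeed, Eq.~\eqref{eq:span} does not use assumption 3, and its inclusion becomes an equality. Fix a basis $e_1,\dots,e_r$ of $V_u=\tilde V_u$. Invertible row operations bring each of the two spanning lists to $(e_1,\dots,e_r,0,\dots,0)$, so an invertible $M_u$ carries one list to the other.
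\end{remark}

\end{document}
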